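\documentclass{amsart}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{natbib}
\usepackage{enumitem}
\setlist[enumerate]{label=\alph*)}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{O_P}
\newcommand{\oP}{o_P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\title[Sharp conditions for data-driven weights]{Sharp conditions for data-driven weights in change-point estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The data-driven weighted CUSUM statistic takes its weight from a pilot estimate of the change-point. Assuming only a finite variance, we give necessary and sufficient conditions for replacing this random weight by a deterministic one, under the hypothesis, under the alternative and uniformly in the location of the change. We also determine the limit law of the plug-in estimator, and construct a weight for which the estimator equals, with probability tending to one, the least squares estimator that knows both means.
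\end{abstract}

\maketitle

\section{Introduction}
Change-point analysis asks whether a sequence of observations has changed its distribution and, if so, when. For at most one change in the mean, the standard tools are CUSUM statistics with weights $(x(1-x))^{-\gamma}$, $0\le\gamma\le 1/2$. For fixed $\gamma$, the estimators are treated in \citet{AHV} and \citet{CH}, their behaviour without a change in \citet{Ferger}, and the power of the tests in \citet{DVW}.

Which $\gamma$ works well depends on the unknown location $\tau$. \citet{Schwaar} therefore proposed the exponent $g(\hat\tau)$, where the pilot $\hat\tau$ is the estimator for $\gamma=1/2$. The main result of that paper (Theorem 3.1 there) says that, for Lipschitz $g$, the random weight agrees with a deterministic one up to a factor $1+\oP(1)$ in two cases: without a change if $g(0)=g(1)=0$, and for a change of size $\delta_n$ at a fixed $\tau$ if $n\delta_n^2/\log n\to\infty$. The optimal $g$ and the existence of a uniformly best estimator were left open. \citet{Franke} later solved the problem of computing critical values, but we know of no sharpening of the theorem.

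The obstacle is the pilot. It is known to tend to $0$ or $1$ without a change, and to have the optimal rate if $n\delta_n^2/\log\log n\to\infty$ \citep{CH}. For small changes it piles up at the boundary \citep{Baek}. For Gaussian errors, extreme value theory \citep{LLR} indicates a uniform law on the logarithmic scale under the hypothesis. With only two moments even the Darling--Erd\H{o}s theorem needs a correction \citep{Einmahl,DE}. A different estimator, penalized least squares, was shown by \citet{VFLR} to have the optimal rate down to the detection threshold for sub-Gaussian errors.

In this paper we describe the pilot for all error laws with finite variance and all locations and sizes of the change (Theorem \ref{th:pilot}). This yields our main result, a sharp form of both parts of Schwaar's theorem. Under the hypothesis, a logarithmic decay of $g$ replaces the Lipschitz condition, and we find the exact condition for each error law (Theorem \ref{th:H0}). Under the alternative, the exact condition can be as weak as $n\delta_n^2$ of order $\log\log n$, while uniformity over all locations requires $n\delta_n^2/(\log n\log\log n)\to\infty$ (Theorem \ref{th:H1}). For the estimator itself, $n\delta_n^2\to\infty$ suffices if $g(0)=g(1)<1/2$, and we obtain equality with fixed-weight estimators in place of equality of rates (Theorem \ref{th:est}). Finally, no continuous $g$ with $g(0)=g(1)$ always attains the best limit law in the family, but an exponent based on the signal strength does (Theorem \ref{th:best}).

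Section \ref{sec:model} introduces the model. Section \ref{sec:plug} treats the plug-in technique and Section \ref{sec:choice} the choice of the weight. Four auxiliary lemmas are proved in the appendix.

\section{Model and weighted CUSUM statistic}\label{sec:model}
We observe
\[
X_i=\mu+\delta_n\ind\{i>m\}+\eps_i,\qquad 1\le i\le n,
\]
where the $\eps_i$ are i.i.d.\ with a fixed law, mean zero and finite positive variance. The hypothesis $H_0$ is $\delta_n=0$. Under $H_1$, the sequences $\delta_n\neq0$ and $m=m_n\in\{1,\dots,n-1\}$ are arbitrary. We speak of a \emph{fixed location} if $m=\lfloor n\tau\rfloor$ with $\tau\in(0,1)$. Our estimators are invariant under changes of scale and sign, so we take $\E\eps_1^2=1$ and $\delta_n\ge0$.

Put $q(x)=x(1-x)$, $q_k=q(k/n)$, $w_\gamma=q^{-\gamma}$ and
\[
C_k=\sum_{i=1}^k(\bar X_n-X_i),\qquad Z_k=\frac{C_k}{\sqrt{nq_k}},\qquad
T_n(\gamma)=\max_{1\le k<n}q_k^{1/2-\gamma}|Z_k| .
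\]
Thus $T_n(\gamma)$ is the $w_\gamma$-weighted CUSUM statistic. Its smallest maximizer is $\hat m_\gamma$. The pilot is $\hat m=\hat m_{1/2}$, and $\hat\tau=\hat m/n$. We abbreviate
\[
L=\log n,\qquad \ell=\log\log n,\qquad \lambda(x)=\log\frac1{q(x)},\qquad E_n=\delta_n\sqrt{nq_m}.
\]
With $S_k=\eps_1+\dots+\eps_k$, $u_k=\log(k/(n-k))$ and $d_k=|u_k-u_m|$, a direct calculation gives
\begin{equation}\label{eq:Z}
Z_k=E_ne^{-d_k/2}+N_k,\qquad N_k=\frac{kS_n/n-S_k}{\sqrt{nq_k}},\qquad \E N_k^2=1 .
\end{equation}
``With high probability'' (w.h.p.) means with probability tending to one. An $\OP$- or $\oP$-bound holds \emph{on} events $B_n$ if it holds after multiplication by $\ind_{B_n}$. A statement holds w.h.p.\ on $B_n$ if the probability that $B_n$ occurs and the statement fails tends to zero.

\begin{Lemma}\label{lem:max}
Let $Y_k=e^{d_k/2}N_k-N_m$ and $V_k=e^{d_k}-1$.
\begin{enumerate}
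\item For an interval $I$ of length $r$ we have $\E\max_{u_k\in I}N_k^2\le4e(r+1)$. Moreover, $\max_kq_k^\eta|N_k|=\OP(1)$ for every $\eta>0$.
\item For $x,y>0$,
\[
P\Big(\max_{V_k\le x}|Y_k|\ge y\Big)\le\frac{2x}{y^2},\qquad
P\big(\exists k:V_k\ge x,\ |Y_k|\ge yV_k\big)\le\frac8{xy^2}.
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
By exchangeability, $e^{u_k/2}N_k=\sqrt n(kS_n/n-S_k)/(n-k)$ is a martingale for the filtration $\sigma(\eps_1,\dots,\eps_k,S_n)$. Its second moment is $e^{u_k}$. Doob's inequality on unit intervals gives the first bound in a). The second follows by summing over these intervals, since $q_k\le e^{-|u_k|}$. Further, $(Y_k)_{k\ge m}$ is a martingale with $\E Y_k^2=V_k$, and so is $(Y_k)_{k\le m}$ in reversed time. This gives the first bound in b). Summing it over the blocks $2^jx\le V_k<2^{j+1}x$ gives the second.
\end{proof}

As benchmarks we use estimators that know $\mu$ and $\delta_n$. For $a\in(0,1)$, let $m^*(a)$ be the smallest maximizer of
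\[
G_k(a)=\sum_{i=1}^k(\mu+a\delta_n-X_i),\qquad 0\le k\le n .
\]
Then $m^*(1/2)$ is the least squares estimator with both means known. For a two-sided Wiener process $W$, let $\xi_a$ be the maximizer of $W(s)-a\max(-s,0)-(1-a)\max(s,0)$; its law is given in \citet{Stryhn}. The exponent $\gamma$ will correspond to
\[
a(\gamma,\tau)=\tfrac12+(\tfrac12-\gamma)(1-2\tau).
\]
Exact equalities between estimators are stated under a condition that controls ties:
\begin{equation}\tag{A}\label{A}
\delta_n\to0,\quad\text{or $\eps_1$ has a continuous distribution function.}
\end{equation}

\section{Plug-in technique}\label{sec:plug}
\subsection{Pilot estimator}
The error law enters through the truncated variance $v(s)=\max\{\frac12,\E\eps_1^2\ind\{\eps_1^2\le e^s\}\}$, which is non-decreasing with limit $1$. For large $n$, define $b_n>0$ by requiring that
\[
f_n(s)=\sqrt\ell\,\exp\Big(-\frac{b_n^2}{2v(s)}\Big),\qquad 0\le s\le L,
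\]
is a probability density. Since $f_n$ is non-decreasing, $\frac L2f_n(\frac L2)\le1\le L\sqrt\ell e^{-b_n^2/2}$. Hence $v(\frac L2)(2\ell+\log\ell-\log4)\le b_n^2\le2\ell+\log\ell$, and so
\begin{equation}\label{eq:bn}
b_n\sim\sqrt{2\ell},\qquad \max f_n\le L^{-1+o(1)} .
\end{equation}
If $\E\eps_1^2\log\log(3+|\eps_1|)<\infty$, the same bounds give $b_n=\sqrt{2\ell}+o(1)$.

Draw $s$ from $f_n$ and choose one of $e^s/n$ and $1-e^s/n$ by a fair coin. Let $\pi_n$ be the resulting law. We call random variables $\tau^\circ=\tau_n^\circ$ \emph{null-like} if
\[
\sup_I|P(\tau^\circ\in I)-\pi_n(I)|\to0,
\]
where $I$ runs through all intervals. We have $\lambda(e^s/n)\ge L-s$, and the difference is at most $\log2$ if $s\le L-\log2$. For null-like $\tau^\circ$, \eqref{eq:bn} therefore gives
\begin{equation}\label{eq:deep}
P(\lambda(\tau^\circ)\le L^\theta)\to0\qquad\text{for every }\theta<1 .
\end{equation}

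\begin{Theorem}\label{th:pilot}
Under $H_0$, $\hat\tau$ is null-like. Under $H_1$ there are events $A_n$ with the following properties.
\begin{enumerate}
\item On $A_n^c$, $\hat\tau$ coincides with a null-like variable $\tau^\circ$.
\item On $A_n$ we have $\delta_n^2(\hat m-m)=\OP(1)$ and, under \eqref{A}, $\hat m=m^*(1/2)$ w.h.p.
\item If $E_n-b_n\to\infty$, then $P(A_n)\to1$. If $\min(m,n-m)\to\infty$, then, with $\Phi$ the standard normal distribution function,
\[
P(A_n)=\Phi(E_n-b_n)+o(1).
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
The claim under $H_0$ is contained in Lemma \ref{lem:null}. Under $H_1$ put
\[
\Lambda_n=\max(E_n,b_n),\qquad D=\{k:d_k\le6\log\Lambda_n\},\qquad A_n=\{\hat m\in D\}.
\]
By Lemma \ref{lem:max}\,a) and \eqref{eq:Z},
\begin{equation}\label{eq:split}
\max_{k\in D}|N_k|=\oP(\Lambda_n),\qquad\max_{k\notin D}|Z_k-N_k|\le b_n^{-2}.
\end{equation}
Let $M$ and $M'$ be the maxima of $|Z_k|$ over $D$ and over its complement, with $\max\emptyset=0$. Lemma \ref{lem:null} gives $M'\le b_n+\oP(1)$. Passing to subsequences, we may assume that $E_n/b_n$ stays in one of $[0,\frac12]$, $[\frac12,2]$ and $[2,\infty)$.

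If $E_n\ge b_n/2$, then $Z_k=E_n(e^{-d_k/2}+\oP(1))$ uniformly on $D$. The maximizer over $D$ thus has $d_k=\oP(1)$, and Lemma \ref{lem:local} yields b) and $M=E_n+N_m+\oP(1)$. In particular $P(A_n)\to1$ if $E_n-b_n\to\infty$.

If $E_n\le2b_n$, then by \eqref{eq:split} and Lemma \ref{lem:null} the maximum of $|N_k|$ is w.h.p.\ attained outside $D$. Hence $M'=b_n+\oP(1)$, and $|N_{\hat m}|\ge\max_k|N_k|-2b_n^{-2}$ w.h.p.\ on $A_n^c$. If even $E_n\le b_n/2$, then $M\le b_n/2+\oP(b_n)$. So $P(A_n)\to0$, and b) is trivial.

Let $n\tau^\circ$ be $\hat m$ on $A_n^c$ and a maximizer of $|N_k|$ on $A_n$. In all three cases Lemma \ref{lem:null} shows that $\tau^\circ$ is null-like, which is a). Finally, if $\min(m,n-m)\to\infty$, then $N_m$ is asymptotically standard normal by Lindeberg's theorem. In all three cases we obtain
\begin{equation}\label{eq:An}
P\big(A_n\,\triangle\,\{E_n+N_m>b_n\}\big)\to0,\qquad |M-M'|^{-1}=\OP(1),
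\end{equation}
and c) follows.
\end{proof}

\subsection{Weight estimator}
Let $g:[0,1]\to[0,\frac12]$ be measurable. The error made by replacing the data-driven weight with $w_\gamma$ is
\[
R_n(\gamma)=\max_{1\le k<n}\left|\frac{w_{g(\hat\tau)}(k/n)}{w_\gamma(k/n)}-1\right|
=\big|e^{(g(\hat\tau)-\gamma)\lambda(1/n)}-1\big| .
\]
As $\lambda(1/n)\sim L$, we have the equivalence used by \citet{Schwaar}:
\begin{equation}\label{eq:R}
R_n(\gamma)=\oP(1)\iff L\,(g(\hat\tau)-\gamma)=\oP(1).
\end{equation}
Limits of $g\lambda$ below are taken as $q(x)\to0$. We also need
\[
\chi(s)=\log s\cdot\E\eps_1^2\ind\{e^s<\eps_1^2\le e^{2s}\},\qquad s\ge1 .
\]
Note that $\chi(s)\to0$ as $s\to\infty$ if $\E\eps_1^2\log\log(3+|\eps_1|)<\infty$.

\begin{Theorem}\label{th:H0}
Assume $H_0$.
\begin{enumerate}
\item Let $g$ be monotone near $0$ and near $1$. Then $R_n(0)=\oP(1)$ if and only if $\pi_n(\{g>\eta/L\})\to0$ for every $\eta>0$. For this, $g\lambda\to0$ is necessary.
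\item If $g=O(\lambda^{-\beta})$ for some $\beta>1$, then $R_n(0)=\oP(1)$.
\item The implication ``$g\lambda\to0\Rightarrow R_n(0)=\oP(1)$'' holds for all $g$ if and only if $\chi$ is bounded.
\item If $\chi(s)\to0$, then $\lambda(\hat\tau)/L$ converges in law to a variable $\zeta$ uniform on $(0,1)$. If also $g\lambda\to c\in[0,\infty)$, then $R_n(0)$ converges in law to $e^{c/\zeta}-1$.
\end{enumerate}
\end{Theorem}
\begin{proof}
We use \eqref{eq:R} and the fact that $\hat\tau$ is null-like.

a) Let $g$ be monotone on $(0,x_0)$ and on $(1-x_0,1)$. The set $\{g>\eta/L\}$ meets each of them in an interval, and $\pi_n([x_0,1-x_0])\to0$. This proves the equivalence. If $R_n(0)=\oP(1)$, then $g(0+)=0$, so $g$ is non-decreasing on $(0,x_0)$. Since $f_n$ is non-decreasing, $\pi_n([n^{-1/2},x_0))\ge\frac14-o(1)$. Hence $Lg(n^{-1/2})\to0$, and by monotonicity $g(x)\lambda(x)\to0$ as $x\to0$. The other end is symmetric.

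b) Use \eqref{eq:deep} with $1/\beta<\theta<1$.

c) For $s\le s'$ we have
\begin{equation}\label{eq:ratio}
\log\frac{f_n(s')}{f_n(s)}=\frac{b_n^2}2\,\frac{v(s')-v(s)}{v(s)v(s')} .
\end{equation}
If $\chi$ is bounded, this gives $f_n(L)=O(f_n(L/2))=O(1/L)$, so $L/\lambda(\hat\tau)=\OP(1)$. Then $g\lambda\to0$ implies $Lg(\hat\tau)=\oP(1)$.

Now let $\chi$ be unbounded and let $r\ge2$ be an integer. Since $(1+1/r)^r\ge2$, there are arbitrarily large $s$ with $(v(s+s/r)-v(s))\log s\ge r$. Take $n=n_r=\lceil e^{s+2s/r}\rceil$. For large $s$, \eqref{eq:bn} and \eqref{eq:ratio} give
\[
\int_0^sf_n\le sf_n(s)\le se^{-r/2}f_n(s+s/r)\le re^{-r/2},
\]
where the last step uses that $f_n$ is a non-decreasing density. Put $y_r=3(\log n_r)/r$, and choose the $s$ so large that $y_r$ increases to infinity. Along $(n_r)$ we then have $\lambda(\hat\tau)\le y_r$ w.h.p. Let $\psi$ be continuous and non-increasing with $\psi(y_r)=3/r$, and let $g=\min\{\frac12,\psi(\lambda)/\lambda\}$. Then $g\lambda\to0$, but $Lg(\hat\tau)\ge1$ w.h.p.\ along $(n_r)$.

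d) By \eqref{eq:ratio}, $f_n(L)/f_n(2^{-j}L)\to1$ for every $j$. As $f_n$ is a non-decreasing density, $Lf_n(Lx)\to1$ for $0<x\le1$. This gives the uniform limit, and then $Lg(\hat\tau)\to c/\zeta$ in law.
\end{proof}

A Lipschitz function with $g(0)=g(1)=0$ is $O(e^{-\lambda})$, so b) contains the first part of Schwaar's theorem, under the same moment assumption. For bounded $\chi$ and $g$ monotone near the ends, the exact condition is $g\lambda\to0$.

\begin{Theorem}\label{th:H1}
Assume $H_1$.
\begin{enumerate}
\item Let the location be fixed and $\delta_n$ bounded, and put $\omega(h)=\sup_{|x-\tau|\le h}|g(x)-g(\tau)|$. Then $R_n(g(\tau))=\oP(1)$ if
\begin{equation}\label{eq:cond}
E_n-b_n\to\infty\quad\text{and}\quad\omega\Big(\frac K{n\delta_n^2}\Big)\log n\to0\ \text{ for every }K>0 .
\end{equation}
\item In the setting of a), let $\delta_n\to0$, let $g$ be monotone on $[\tau-h,\tau]$ and on $[\tau,\tau+h]$ for some $h>0$, and let $g(0+)$ and $g(1-)$ exist and differ from $g(\tau)$. Then \eqref{eq:cond} is also necessary.
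\item Let $g$ be Lipschitz with $g(0)=g(1)=0$. If $n\delta_n^2/(\log n\log\log n)\to\infty$, then
\[
\max_{1\le m<n}P\big(R_n(g(m/n))>\eta\big)\to0\qquad\text{for every }\eta>0 .
\]
If $g(x)\ge cx$ near $0$ for some $c>0$, this condition on $\delta_n$ is also necessary.
\end{enumerate}
\end{Theorem}
\begin{proof}
a) By Theorem \ref{th:pilot}, $P(A_n)\to1$ and $\hat\tau-\tau=\OP(1/(n\delta_n^2))$. Now use \eqref{eq:R}.

b) Let $R_n(g(\tau))=\oP(1)$. By \eqref{eq:deep}, $|g(\hat\tau)-g(\tau)|$ exceeds a positive constant w.h.p.\ on $A_n^c$. Hence $P(A_n)\to1$, that is, $E_n-b_n\to\infty$. Theorem \ref{th:pilot}\,b) and Lemma \ref{lem:oracle} give $n\delta_n^2(\hat\tau-\tau)\to\xi_{1/2}$ in law. This limit has unbounded support on both sides. By monotonicity, the event $|g(\hat\tau)-g(\tau)|\ge\omega(K/(n\delta_n^2))$ has probability bounded away from zero, and \eqref{eq:R} gives the second condition.

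c) Take any sequence $m_n$. On $A_n$ we have $L(g(\hat\tau)-g(m/n))=\OP(L/(n\delta_n^2))=\oP(1)$. On $A_n^c$ we have $Lg(\hat\tau)=\oP(1)$ by \eqref{eq:deep}. Along subsequences, either $Lq_m\to0$ or $\inf Lq_m>0$. In the first case $Lg(m/n)\to0$. In the second case $E_n^2/\ell\to\infty$, so $P(A_n^c)\to0$. This proves sufficiency.

Conversely, let $n\delta_n^2\le KL\ell$ along a subsequence and take $m=\lfloor n/(KL)\rfloor$. Then $E_n^2\le\ell$, so $P(A_n)\to0$ and $Lg(\hat\tau)=\oP(1)$. However, $Lg(m/n)\ge c/(2K)$ for large $n$.
\end{proof}

If $\omega(h)$ is of exact order $h^\beta$, then \eqref{eq:cond} reads $n\delta_n^2/(\log n)^{1/\beta}\to\infty$. Part a) contains the second part of Schwaar's theorem, and b) shows that its condition is sharp for $\beta=1$. If $g$ is constant near $\tau$, only $E_n-b_n\to\infty$ remains.

\subsection{Change-point test and estimator}
The error $R_n$ is attained at $k=1$, where the statistic is rarely maximal. The test and the estimator therefore need less.

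\begin{Corollary}
If $g(0+)=g(1-)=\gamma_0<\frac12$, then $T_n(g(\hat\tau))-T_n(\gamma_0)=\oP(1)$ under $H_0$. For a fixed location with $n\delta_n^2\to\infty$ and any $g$, $T_n(g(\hat\tau))\to\infty$ in probability.
\end{Corollary}
\begin{proof}
Fix $\gamma_1\in(\gamma_0,\frac12)$. For $\gamma$ near $\gamma_0$ we have $|w_\gamma-w_{\gamma_0}|\le C|\gamma-\gamma_0|w_{\gamma_1}$. Under $H_0$, $g(\hat\tau)-\gamma_0=\oP(1)$ by \eqref{eq:deep}, and $T_n(\gamma_1)=\OP(1)$ by Lemma \ref{lem:max}\,a). Under $H_1$ use $T_n(g(\hat\tau))\ge q_m^{1/2}|Z_m|$.
\end{proof}

\begin{Theorem}\label{th:est}
Let the location be fixed and $n\delta_n^2\to\infty$. Let $g$ be continuous with $g(0)=g(1)=\gamma_0$, and put $\bar m=\hat m_{g(\hat\tau)}$.
\begin{enumerate}
\item On $A_n$ we have $\delta_n^2(\bar m-m)=\OP(1)$ and, under \eqref{A}, w.h.p.
\[
\bar m=\hat m_{g(\tau)}=m^*\big(a(g(\tau),\tau)\big).
\]
\item If $\gamma_0<\frac12$, the same holds on $A_n^c$ with $\gamma_0$ in place of $g(\tau)$. If moreover $\delta_n\to0$ and $E_n-b_n\to c\in[-\infty,\infty]$, the law of $\delta_n^2(\bar m-m)$ converges to
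\[
\Phi(c)\,\mathcal L(\xi_{a(g(\tau),\tau)})+(1-\Phi(c))\,\mathcal L(\xi_{a(\gamma_0,\tau)}).
\]
\item If $\gamma_0=\frac12$, then $\bar m/n$ is inconsistent for some $\delta_n\to0$ with $n\delta_n^2\to\infty$. If moreover $\frac12-g=O(\lambda^{-\beta})$ with $\beta>1$, then for $0<\eta<\min(\tau,1-\tau)$
\[
P(|\bar m/n-\tau|\le\eta)=\Phi(E_n-b_n)+o(1).
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
a) For $\gamma<\frac12$ and $k=\hat m_\gamma$ we have
\[
q_k^{1/2-\gamma}|Z_{\hat m}|\ge q_k^{1/2-\gamma}|Z_k|\ge q_{\hat m}^{1/2-\gamma}|Z_{\hat m}| .
\]
Hence $q(\hat m_\gamma/n)\ge q(\hat\tau)$ for all $\gamma\le\frac12$. On $A_n$ we have $\hat\tau-\tau=\oP(1)$, so $d_{\hat m_\gamma}=\OP(1)$ uniformly in $\gamma$. Apply Lemma \ref{lem:local} to the exponents $g(\hat\tau)$ and $g(\tau)$.

b) On $A_n^c$ we have $g(\hat\tau)-\gamma_0=\oP(1)$. Let $\hat\gamma$ be $g(\hat\tau)$ or $\gamma_0$. By Lemma \ref{lem:max}\,a), $q_k^{1/2-\hat\gamma}|Z_k|\le E_ne^{-d_k/2}+\OP(1)$ on $A_n^c$, uniformly in $k$. The value at $k=m$ is at least $q_m^{1/2}E_n(1+\oP(1))$. So the maximizer has $d_k=\OP(1)$, and Lemma \ref{lem:local} applies.

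For the limit law we use \eqref{eq:An} and Lemma \ref{lem:oracle}. Outside an event of probability $O(1/K)$, $m^*(a)$ is determined by the errors with $|i-m|\le K/\delta_n^2$. Their contribution to $N_m$ has variance $O(K/(n\delta_n^2))\to0$. Thus $N_m$ and $\delta_n^2(m^*(a)-m)$ are asymptotically independent, which gives the mixture.

c) Let $\gamma_n=\inf\{g(x):\lambda(x)\ge\sqrt L\}$, so that $\gamma_n\to\frac12$. By Donsker's theorem and the law of the iterated logarithm for the Brownian bridge, $Q_n=\max_kq_k^{1/2-\gamma_n}|N_k|\to\infty$ in probability. Choose $E_n\to\infty$ so slowly that $E_n\le b_n/2$ and $Q_n/E_n\to\infty$ in probability. Then $P(A_n)\to0$, and by \eqref{eq:deep} w.h.p.\ $|Z_{\bar m}|\ge T_n(\gamma_n)\ge Q_n-E_n$. As $\max_{d_k\le1}|Z_k|\le E_n+\OP(1)$, we get $d_{\bar m}>1$ w.h.p.

Under the additional condition, \eqref{eq:deep} gives $q(\hat\tau)^{1/2-g(\hat\tau)}=1-\oP(1/b_n)$ on $A_n^c$. In the notation of the proof of Theorem \ref{th:pilot}, we thus have $|Z_{\bar m}|\ge M'-\oP(1)$ and $M'\ge M$ on $A_n^c$. By \eqref{eq:An}, $\bar m\notin D$ w.h.p.\ on $A_n^c$, so $q(\bar m/n)=\oP(1)$ there. Together with a) this proves the claim.
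\end{proof}

\section{Choice of the weight function}\label{sec:choice}
\citet{Schwaar} compares estimators by their simulated mean squared error. We compare the second moments of their limit laws. The maximum of $W(s)-as$ over $s\ge0$ is exponential with rate $2a$. Given that it equals $x$, its location is distributed as the first passage time of $W(s)+as$ at $x$ \citep{Williams}. Hence $\E\xi_a^2=\varphi(a)+\varphi(1-a)$, where
\[
\varphi(a)=\int_0^\infty2ae^{-2ax}\big(1-e^{-2(1-a)x}\big)\Big(\frac{x^2}{a^2}+\frac x{a^3}\Big)dx=\frac1{a^4}-\frac1{2a^2}-\frac1{2a}.
\]
As $\varphi$ is strictly convex on $(0,1)$, the unique minimum is the classical value $\E\xi_{1/2}^2=26$.

The four non-constant functions in Schwaar's simulations satisfy $\frac12-g=O(\sqrt q)$. By Theorem \ref{th:est}\,c), they give consistent estimators exactly when $E_n-b_n\to\infty$. In that regime the recommended choice $g=\frac12-\sqrt q$ has $a=3/4$ at $\tau=(2-\sqrt2)/4$, and $\E\xi_{3/4}^2\approx247.6$.

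More generally, no continuous $g$ with $g(0)=g(1)$ yields the limit $\xi_{1/2}$ for all fixed locations and all $\delta_n\to0$ with $n\delta_n^2\to\infty$. This follows from Theorem \ref{th:est}\,b) with $c=-\infty$ and $\tau\ne\frac12$ if $g(0)<\frac12$, and from c) otherwise.

We therefore let the exponent depend on the strength of the signal. Fix $\kappa>1$, let $\hat\sigma^2=n^{-1}\big(\sum_i(X_i-\bar X_n)^2-T_n(\frac12)^2\big)$, and take the largest exponent at which the statistic exceeds its noise level:
\[
\tilde\gamma=\sup\Big\{\gamma\in[0,\tfrac12):\ T_n(\gamma)^2\ge2\kappa\hat\sigma^2\log\frac1{1-2\gamma}\Big\}.
\]

\begin{Theorem}\label{th:best}
Assume $H_1$ with
\begin{equation}\label{eq:energy}
E_n\to\infty,\qquad\liminf_{n\to\infty}\frac{E_n^2}{2\log\lambda(m/n)}>\kappa .
\end{equation}
Then $\delta_n^2(\hat m_{\tilde\gamma}-m)=\OP(1)$. Under \eqref{A}, $P(\hat m_{\tilde\gamma}=m^*(1/2))\to1$. In particular, $\delta_n^2(\hat m_{\tilde\gamma}-m)\to\xi_{1/2}$ in law if $\delta_n\to0$.
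\end{Theorem}
\begin{proof}
The residual sum of squares at $m$ is $\sum_i(X_i-\bar X_n)^2-Z_m^2=\sum_i\eps_i^2+\OP(1)$. The difference $T_n(\frac12)^2-Z_m^2$ is $\OP(b_n^2)$ if $E_n\le2b_n$. Otherwise it is $\OP(1)$, by Lemma \ref{lem:local} as applied in the proof of Theorem \ref{th:pilot}. Hence $\hat\sigma=1+\oP(1)$.

Choose $\kappa_1>\kappa$ below the limit inferior in \eqref{eq:energy}, and define $\gamma_n$ by $1-2\gamma_n=\exp(-E_n^2/(2\kappa_1))$. Then $(1-2\gamma_n)\lambda(m/n)\to0$, so $T_n(\gamma_n)\ge E_n(1+\oP(1))$. The threshold for $T_n(\gamma_n)^2$ is $\hat\sigma^2E_n^2\kappa/\kappa_1$. Thus $\tilde\gamma\ge\gamma_n$ w.h.p., and $\tilde\gamma\to\frac12$ in probability. Put $T=T_n(\tilde\gamma)$ and $z=1-2\tilde\gamma$. Since $T_n$ is continuous and non-decreasing on $[0,\frac12]$, w.h.p.
\[
z>0,\qquad T\ge E_n/2,\qquad T^2\ge2\kappa\hat\sigma^2\log(1/z).
\]
For $y\ge1$ we have $\log y\le\log(1/z)+zy$, and so $e^{-zy/2}\sqrt{\log y}\le\sqrt{\log(1/z)}+1$. Lemma \ref{lem:env} with $1<\kappa_0<\kappa$ now gives
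\[
\max_kq_k^{z/2}|N_k|\le\sqrt{2\kappa_0\log(1/z)}+\OP(1)\le\big(\sqrt{\kappa_0/\kappa}+\oP(1)\big)T .
\]
By \eqref{eq:Z}, $k=\hat m_{\tilde\gamma}$ satisfies $E_ne^{-d_k/2}\ge(1-\sqrt{\kappa_0/\kappa}-\oP(1))T$. Hence $d_k=\OP(1)$, and Lemmas \ref{lem:local} and \ref{lem:oracle} finish the proof.
\end{proof}

For a fixed location, \eqref{eq:energy} is just $n\delta_n^2\to\infty$. Location-dependent conditions of this type, with the rate $\delta_n^{-2}$, are due to \citet{VFLR}, and we do not lower their threshold. Theorem \ref{th:best} adds the equality with the oracle, within the weighted CUSUM family and under two moments.

\section{Conclusion and discussion}
The pilot estimator either finds the change at the optimal rate or behaves as under the hypothesis. For $\min(m,n-m)\to\infty$, the first case has probability $\Phi(E_n-b_n)+o(1)$. This dichotomy gives the exact range of validity of the plug-in weight and the limit law of the plug-in estimator.

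The exponent $\tilde\gamma$ attains the smallest limiting second moment available to fixed weights and to the plug-in weights of Theorem \ref{th:est}, at every fixed location and for every shrinking change with $n\delta_n^2\to\infty$. This is not optimality among all estimators, since Bayes estimators have a smaller limiting quadratic risk \citep{IH}. All results are asymptotic and involve iterated logarithms, so they do not decide which weight is preferable in small samples.

\appendix
\section{Maximum of the noise}

\begin{Lemma}\label{lem:null}
We have $\max_k|N_k|=b_n+\OP(1/b_n)$. If a random index $\hat k$ satisfies $|N_{\hat k}|\ge\max_k|N_k|-\oP(1/b_n)$, then $\hat k/n$ is null-like.
\end{Lemma}
\begin{proof}
\emph{Step 1: the Gaussian process.} Let $U(s)=e^{-s/2}W(e^s)$ be the stationary Ornstein--Uhlenbeck process. Let $I_n=[\alpha_n,\beta_n]\subset[\sqrt L,L]$ with $\int_{I_n}f_n\to p$. We claim that
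\begin{equation}\label{eq:gumbel}
b_n\Big(\sup_{s\in I_n}\sqrt{v(s)}\,|U(s)|-b_n\Big)\overset d\longrightarrow\Gamma_p,\qquad P(\Gamma_p\le x)=\exp(-c_0pe^{-x}),
\end{equation}
with an absolute constant $c_0>0$ and $\Gamma_0=-\infty$, and that disjoint intervals give independent limits.

We cut $U$ into cycles as in \citet{Berman}. Let $\rho_0$ be the first zero of $U$ in $[0,\infty)$. Let $\rho_j$ be the first zero following the first visit of $|U|$ to $1$ after $\rho_{j-1}$. Let $H_j$ be the maximum of $|U|$ on $[\rho_{j-1},\rho_j]$. The cycles are i.i.d., and their lengths have a finite mean $\nu$ and finite variance. The scale function of $U$ is $\int_0^ye^{t^2/2}dt$, so for $y>1$
\[
P(H_1>y)=\frac{\int_0^1e^{t^2/2}dt}{\int_0^ye^{t^2/2}dt}\sim c_1ye^{-y^2/2}\qquad(y\to\infty).
\]
By \eqref{eq:bn}, for fixed $x$ and uniformly in $s\in[\sqrt L,L]$,
\begin{equation}\label{eq:tail}
P\big(\sqrt{v(s)}H_1>b_n+x/b_n\big)=(\sqrt2c_1+o(1))\,e^{-x}f_n(s).
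\end{equation}
Put $h=2L^{2/3}$. By Kolmogorov's inequality, w.h.p.\ $[\rho_{j-1},\rho_j]\subset[\nu j-h,\nu j+h]$ for all $1\le j\le2L/\nu$, and $\rho_0<\sqrt L$. On this event the supremum in \eqref{eq:gumbel} lies between
\[
\max_{\alpha_n+h\le\nu j\le\beta_n-h}\sqrt{v(\nu j-h)}\,H_j\quad\text{and}\quad
\max_{\alpha_n-h\le\nu j\le\beta_n+h}\sqrt{v(\min(\nu j+h,L))}\,H_j .
\]
Both are maxima of independent variables. Since $f_n$ is monotone and $h\max f_n\to0$, the probabilities \eqref{eq:tail} are uniformly small and in both cases sum to $c_0pe^{-x}+o(1)$, where $c_0=\sqrt2c_1/\nu$. This proves \eqref{eq:gumbel}. It also shows that w.h.p.\ the supremum exceeds $b_n+x/b_n$ if and only if the lower bound does. The lower bounds for disjoint intervals are independent, so the claim follows.

\emph{Step 2: partial sums.} Theorem 2.3\,(b),\,(c) of \citet{DE}, in dimension one and with truncation level $\sqrt k$, states the following. On a suitable probability space, almost surely for all large $k$,
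\[
\max(|S_k|,|W(k)|)\ge\tfrac43\sqrt{k\log\log k}\ \Longrightarrow\ \big|S_k-\sqrt{v(\log k)}\,W(k)\big|\le\frac{2\sqrt k}{\log\log k}.
\]
Eventually $b_n-1\ge\frac43\sqrt\ell$. So w.h.p., for all $e^{\sqrt L}\le k\le n$, the numbers $|S_k|/\sqrt k$ and $\sqrt{v(\log k)}|U(\log k)|$ differ by at most $4/\ell=o(1/b_n)$ whenever one of them exceeds $b_n-1$. Moreover, $v$ is monotone, and the oscillation of $U$ on $[\log k,\log(k+1)]$ is almost surely $O(k^{-1/3})$. Hence the claim of Step 1 also holds for $\max_{k_1\le k\le k_2}|S_k|/\sqrt k$, with $I_n=[\log k_1,\log k_2]\subset[\sqrt L,L]$.

\emph{Step 3: the CUSUM process.} Uniformly in $k\le n/\ell^2$,
\[
|N_k|=(1+O(\ell^{-2}))\,|S_k|/\sqrt k+\OP(1/\ell).
\]
The same holds at the right end with the reversed partial sums, which are independent of those at the left end. By the law of the iterated logarithm, the indices with $\min(k,n-k)<e^{\sqrt L}$ contribute at most $(1+\oP(1))\sqrt\ell$. By Lemma \ref{lem:max}\,a), those with $\min(k,n-k)>n/\ell^2$ contribute $\OP(\sqrt{\log\ell})$. By \eqref{eq:bn} both ranges are negligible, and $f_n$ has mass $o(1)$ outside $[\sqrt L,L-2\log\ell]$.

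Now let $x_n\in[0,\frac12]$, and pass to a subsequence with $\pi_n([0,x_n])\to p/2$. We obtain
\[
\Big(b_n\big(\max_{k\le nx_n}|N_k|-b_n\big),\ b_n\big(\max_{k>nx_n}|N_k|-b_n\big)\Big)\overset d\longrightarrow(\Gamma_p,\Gamma_{2-p}),
\]
with independent components. This gives the first assertion. The components are almost surely different, so $P(\hat k\le nx_n)\to P(\Gamma_p>\Gamma_{2-p})=p/2$. The intervals $[1-x_n,1]$ are treated symmetrically. As $x_n$ was arbitrary and $\pi_n$ has no atoms, $\hat k/n$ is null-like.
\end{proof}

The next bound is of a type familiar from weighted approximations \citep{CH}.

\begin{Lemma}\label{lem:env}
For $\kappa_0>1$ we have $|N_k|\le\sqrt{2\kappa_0\log\lambda(k/n)}+\OP(1)$ uniformly in $k$.
\end{Lemma}
\begin{proof}
Let $\theta=\kappa_0^{1/4}$. Truncation at $\sqrt r$, the Berry--Esseen theorem and Ottaviani's inequality give, for large $r$ and all $x\ge0$,
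\[
P\Big(\max_{k\le r}|S_k|>(x+3)\sqrt r\Big)\le4e^{-x^2/2}+C\Delta_r,
\]
where $\Delta_r=rP(\eps_1^2>r)+r^{-1/2}\E|\eps_1|^3\ind\{\eps_1^2\le r\}$. For $r_j=\lceil\theta^j\rceil$, Fubini's theorem gives $\sum_j\Delta_{r_j}<\infty$. Let $J$ be minimal with $\theta^J\ge n$. Apply the inequality with $r=r_j$ and $x=\sqrt{2\theta\log(J-j+1)}+K$ for $j_0\le j\le J$. The sum of the bounds is arbitrarily small if $j_0$ and $K$ are large.

For $\theta^{j-1}<k\le\theta^j$ and $j\ge j_0$ we have $r_j\le\theta^2k$ and $J-j\le1+\lambda(k/n)/\log\theta$. Only finitely many $k$ are left out. Hence $|S_k|/\sqrt k\le\sqrt{2\theta^3\log\lambda(k/n)}+\OP(1)$ uniformly in $k$. For $k\le(1-1/\theta)n$ we have $|N_k|\le\sqrt\theta\,|S_k|/\sqrt k+\OP(1)$. The right end is symmetric, and Lemma \ref{lem:max}\,a) covers the remaining $k$.
\end{proof}

\section{Behaviour near the change}

\begin{Lemma}\label{lem:oracle}
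Let $E_n\to\infty$ and $a\in(0,1)$. Then $\delta_n^2(m^*(a)-m)=\OP(1)$, with limit law $\xi_a$ if $\delta_n\to0$. Under \eqref{A},
\[
\lim_{\eta\downarrow0}\liminf_{n\to\infty}P\big(m^*(a)\text{ is the only maximizer of }G_k(a')\text{ for all }|a'-a|\le\eta\big)=1 .
\]
\end{Lemma}
\begin{proof}
Extend the errors to a two-sided sequence. Then $G_{m+j}(a')-G_m(a')$, $j\in\mathbb Z$, consists of two independent random walks, with drift $-(1-a')\delta_n$ to the right and $-a'\delta_n$ to the left. Let $\eta<\frac12\min(a,1-a)$. By the H\'ajek--R\'enyi inequality, outside an event of probability $O(1/K)$ both walks are negative for all $|j|>K/\delta_n^2$ and $|a'-a|\le\eta$. Since $\delta_n^2\min(m,n-m)\ge E_n^2\to\infty$, the extension is harmless. This gives tightness, and Donsker's theorem gives the limit law.

For the last claim we may assume $\delta_n\to\delta\in[0,\infty]$. If $\delta=\infty$, the window $|j|\le K/\delta_n^2$ is eventually $\{0\}$. If $0<\delta<\infty$, the window is bounded and the error law is continuous. The values at $a'=a$ then converge jointly in law to almost surely distinct variables, and varying $a'$ changes them by $O(\eta)$. This settles both cases.

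Let $\delta=0$. Up to the sign of the errors, each walk has the form $S_i-ci$, where $c\in[c_1,c_2]\subset(0,\delta_n)$, $c_2-c_1=2\eta\delta_n$ and $c_1/\delta_n$ is bounded away from zero. An index $j$ is its only maximizer for all these $c$ if and only if $S_j-S_{j-i}>c_2i$ for $1\le i\le j$ and $S_{j+i}-S_j<c_1i$ for $i\ge1$. The identities of Sparre Andersen \citep[XII.7]{Feller} state that
\begin{align*}
\sum_{j\ge0}P(S_i>c_2i,\ 1\le i\le j)&=\exp\Big(\sum_{k\ge1}\frac{P(S_k>c_2k)}k\Big),\\
P(S_i<c_1i,\ i\ge1)&=\exp\Big(-\sum_{k\ge1}\frac{P(S_k\ge c_1k)}k\Big).
\end{align*}
Such an index therefore exists with probability $e^{-\Sigma}$, where
\[
\Sigma=\sum_{k\ge1}k^{-1}P(c_1k\le S_k\le c_2k).
\]
This formula reflects the Poisson structure of the concave majorant, see \citet{AP}.

By Chebyshev's inequality, the terms with $k>K/\delta_n^2$ contribute $O(1/K)$ to $\Sigma$. For intervals $I$ we have the concentration inequality $P(S_k\in I)\le C(1+|I|)/\sqrt k$ \citep[Chapter 2]{Petrov}. So the terms with $K<k\le K/\delta_n^2$ contribute $O(K^{-1/2}+\eta\sqrt K)$. Each term with $k\le K$ is at most $P(0<S_k\le k\delta_n)\to0$. Thus $\Sigma$ tends to zero as $n\to\infty$ and then $\eta\to0$.

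It remains to compare the two sides. Their maxima at $a'=a$, multiplied by $\delta_n$, converge in law to independent exponential variables. Outside the exceptional event above, varying $a'$ changes these rescaled maxima by at most $\eta K$. So the same side wins strictly for all $a'$, with probability close to one.
\end{proof}

\begin{Lemma}\label{lem:local}
Let $E_n\to\infty$, and let $\hat\gamma\in[0,\frac12]$ be random. Let $\check m$ maximize $q_k^{1/2-\hat\gamma}|Z_k|$ over $\{k:d_k\le r_n\}$, where $r_n\to\infty$ or $r_n=\infty$. Suppose that $\hat\gamma-\gamma=\oP(1)$ and $d_{\check m}=\OP(1)$ on events $B_n$. Suppose also that either $\gamma=\frac12$ and $a=\frac12$, or $m/n\to\tau\in(0,1)$ and $a=a(\gamma,\tau)$. Then, on $B_n$,
\[
\delta_n^2(\check m-m)=\OP(1),\qquad Z_{\check m}-Z_m=\OP(1/E_n),
\]
and under \eqref{A} $\check m=m^*(a)$ w.h.p.
\end{Lemma}
\begin{proof}
All statements are on $B_n$, and we may assume $d_{\check m}\le r$ for a constant $r$. By \eqref{eq:Z}, $Z_k=e^{-d_k/2}(Z_m+Y_k)$. The derivative of $\log q(x)$ with respect to $u=\log(x/(1-x))$ is $1-2x$. In both cases there is thus a $c>0$ such that w.h.p.
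\[
(q_k/q_m)^{1/2-\hat\gamma}e^{-d_k/2}\le e^{-cd_k}\qquad\text{whenever }d_k\le r .
\]
Comparing $k=\check m$ with $k=m$ gives $|Z_m+Y_{\check m}|\ge e^{cd_{\check m}}|Z_m|$. Since $V_k\le e^rd_k$ here, w.h.p.
\[
|Y_{\check m}|\ge c\,d_{\check m}|Z_m|\ge\tfrac12ce^{-r}E_nV_{\check m}.
\]
Lemma \ref{lem:max}\,b) yields first $d_{\check m}\le V_{\check m}=\OP(E_n^{-2})$ and then $Y_{\check m}=\OP(1/E_n)$. As $|k-m|\le nq_md_ke^{d_k}$, the first two assertions follow.

Put $k=\check m$, $j=m^*(a)$ and $\tau_n=m/n$. Both indices are within $\OP(\delta_n^{-2})=\oP(nq_m)$ of $m$. Hence $q(x)/q_m=1+\oP(1)$ uniformly between $j/n$ and $k/n$, and $d_j=\oP(1)$. Also $C_j$ and $C_k$ both equal $n\delta_nq_m(1+\oP(1))$, so they are positive w.h.p. The maximality of $k$ and the mean value theorem give w.h.p.
\[
C_k-C_j\ge C_j\big((q_k/q_j)^{\hat\gamma}-1\big)=(k-j)\,\delta_n\big(\gamma(1-2\tau_n)+\oP(1)\big).
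\]
Now $C_i=G_i(\bar a)$ for all $i$, where $\bar a=(\bar X_n-\mu)/\delta_n=1-\tau_n+\oP(1)$. The last inequality therefore says that $G_k(a')\ge G_j(a')$ for a random
\[
a'=1-\tau_n-\gamma(1-2\tau_n)+\oP(1)=a+\oP(1).
\]
Under \eqref{A}, Lemma \ref{lem:oracle} gives $k=j$ w.h.p.
\end{proof}

\end{document}
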